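# Sharp rates for the $\alpha$-trimming of an empirical probability. Applications to location and zonoid regions

Claude

*Autonomous unpublished manuscript*

The integral of a bounded measurable kernel maps the $\alpha$-trimming of a probability onto a trimmed region. For kernels of fixed order $r\ge2$ with values in $[-1,1]^d$, $d$ fixed, the worst-case expected Hausdorff distance between the empirical and population regions is shown to have exact order $\min\{1,\log(e/\alpha)/\sqrt{\alpha n}\}$, simultaneously for all levels $\alpha$ and sample sizes $n$. For zonoid regions of probabilities on a Euclidean unit ball of arbitrary dimension, the exact worst-case order is $\min\{1,\sqrt{\log(e/\alpha)/(\alpha n)}\}$. The upper bounds follow from a contraction inequality for sparse positive parts, and are applied to the tolerant testing of large independent sets in graphs.

## 1. Introduction

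A trimmed region lists the values that a parameter can take once part of a population is discarded. The zonoid regions of Koshevoy and Mosler [14] do this for the mean. Cascos and López-Díaz [8] extended the construction to other estimates, starting from the following set.

**Definition 1.** *Let $P$ be a probability on a Euclidean space $\mathcal X$ and $\alpha\in(0,1]$. Its $\alpha$-trimming $P^\alpha$ consists of the probabilities $Q$ with $Q\le\alpha^{-1}P$. The trimmed region of a functional $L$ is $\mathrm D_L^\alpha(P)=\{L(Q):Q\in P^\alpha\}$.*

Let $P_n$ be the empirical probability of independent observations $X_1,\dots,X_n$ with law $P$. According to [8], $\mathrm D^\alpha_L(P_n)$ is consistent when $\alpha$ is fixed and $L$ is weakly continuous. This leaves open how large the error is, how much of the sample may be discarded, and what happens without continuity. The difficulty is that the retained observations are chosen after seeing the data. Approximation in a transportation metric does not remove it, since the resulting rates deteriorate with the dimension of $\mathcal X$ (del Barrio and Matrán [9]).

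We answer these questions for the functionals underlying $U$-statistics,

$$L(Q)=\int h\,\mathrm dQ^{\otimes r},\qquad h:\mathcal X^r\to[-1,1]^d\ \text{measurable}.\tag{1}$$

Examples are Kendall's tau, the simplicial depth of a point, and the moments of bounded data. Let $d_H$ be the Hausdorff distance for the maximum norm. We prove that, for fixed $r\ge2$ and $d$,

$$\sup_{P,h}E\,d_H\big(\mathrm D^\alpha_L(P_n),\mathrm D^\alpha_L(P)\big)\asymp\min\Big\{1,\frac{\log(e/\alpha)}{\sqrt{\alpha n}}\Big\},$$

with constants independent of $\alpha$, $n$ and $\mathcal X$. The regions need not be convex, and no regularity of $P$ or $h$ is assumed. In particular, uniform consistency holds exactly when the retained number $\alpha n$ is of larger order than $\log^2n$. For zonoid regions of probabilities on a Euclidean unit ball, with the dimension unrestricted, the logarithm is replaced by its square root.

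The closest earlier results concern sampling in dense optimization problems. The order $n^{-1/4}$, up to logarithms in the first case, is due to Alon *et al.* [1], Rudelson and Vershynin [20] and Mathieu and Schudy [17]. Bender and Krauthgamer [4] and He [12] recently reached $n^{-1/2}$ for the maximum cut, and Bei and Wu [3] did so for constraint satisfaction problems of fixed arity and alphabet. So we claim no novelty for the exponent $1/2$ for a scalar optimum at a fixed level. For small $\alpha$, Blais and Seth [6] and Seth [21] test for independent sets of relative size $\alpha$. Their bounds lose powers of a logarithm, and need the two hypotheses to be separated by at least a polylogarithmic factor. Larsen and Schalburg [15] solve a related problem for large-margin halfspaces. To our knowledge, the rates above have not been determined before.

The upper bounds rest on a contraction inequality for sparse positive parts. Its proof uses chaining by mutual information (see Asadi *et al.* [2] and Pathak and Zhivotovskiy [18]), and bounds each scale in terms of the next, in the spirit of van Handel [22]. To avoid a loss growing with $n$, we charge each scale to two entropies and to one band of the spectrum of a random matrix. All three charges are summable.

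In what follows, $C$ and $c$ are positive absolute constants that may change between occurrences, and $Qg=\int g\,\mathrm dQ$. We write $K(\cdot|\cdot)$ for relative entropy, $I$ for mutual information and $\|\cdot\|$ for the Euclidean norm. Suprema are taken over Borel families with Polish index sets, so they are universally measurable.

Section 2 bounds the deviations of the empirical trimming along suitable test functions. Section 3 transfers these bounds to trimmed regions and shows that they are attained.

## 2. Deviations of the empirical trimming

Our goal here is to control the support function of the trimming,

$$S(P,g)=\max_{Q\in P^\alpha}Qg=\min_{-1\le t\le1}\big\{t+\alpha^{-1}P(g-t)^+\big\},\qquad |g|\le1.\tag{2}$$

The second equality is the formula of Rockafellar and Uryasev [19] for the expected shortfall. We proceed in three stages. First we describe a random vector using little information. Then we combine such descriptions into the contraction inequality, and finally we apply it to (2).

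An *observation* of $\xi$ is a random element $Y$ generated from $\xi$ and independent randomness. We call $\xi'$ a *twin* of $\xi$ for $Y$ if $(\xi',Y)$ and $(\xi,Y)$ have the same law. Put

$$F(z)=e^{z^2/32}-1,\qquad\Phi(x)=x\log x-x+1.$$

Both functions are convex, and Young's inequality reads

$$xz\le\Phi(x)+e^z-1,\qquad x\ge0,\ z\in R.\tag{3}$$

For a matrix $B$, with $\lambda_l$ the positive eigenvalues of $B^\top B$, and for $m>0$, set

$$\mathcal E_m(B)=\sum_l\lambda_l\min\{(m\lambda_l)^{1/4},(m\lambda_l)^{-1/4}\}.$$

This quantity is essentially the part of the trace carried by eigenvalues near $1/m$.

**Lemma 2.** *Let $\xi$ be a random vector in $R^N$ with $\beta=E\|\xi\|^2<\infty$. Let $\|v_i\|\le1$ and $w_i\ge0$ for $i\le n$, let $B$ have rows $\sqrt{w_i}\,v_i$, and let $m>0$. There is an observation $Y$ of $\xi$ such that, for every twin $\xi'$,*

$$\frac{I(\xi;Y)}m+\sum_iw_iEF\big(\sqrt m\,\langle v_i,\xi-\xi'\rangle\big)\le C\big(\beta+\mathcal E_m(B)\big).$$

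**Proof.** Write $\mathcal E=\mathcal E_m(B)$ and use an eigenbasis of $B^\top B$. The null space may be discarded, because it is orthogonal to every $v_i$ with $w_i>0$. Put $x_l=m\lambda_l$ and $Y=\xi+\zeta$, where the $\zeta_l$ are independent centred Gaussian variables with variances $m^{-1}\max\{1,x_l\}^{-1/2}$. The capacity bound for Gaussian channels gives

$$I(\xi;Y)\le\frac12\sum_l\log\big(1+m\max\{1,x_l\}^{1/2}E\xi_l^2\big)\le\frac{m\beta}2+\frac14\sum_{x_l\ge1}\log x_l\le Cm(\beta+\mathcal E).$$

Let $\Pi_0$ project onto the coordinates with $x_l\ge1$. For $u\ge1$, let $\Pi_u$ project onto those with $2^{-u}\le x_l<2^{1-u}$. Define

$$Z_{iu}=\sqrt m\,\langle v_i,\Pi_u(\xi-\xi')\rangle,\qquad Z_i=\sum_uZ_{iu}.$$

The vector $\xi-\xi'$ is a difference of two vectors distributed as $\zeta$. Hence

$$\sum_iw_i\|Z_{i0}\|_{L^4}^2\le C\sum_{x_l\ge1}\lambda_lx_l^{-1/2}\le C\mathcal E,\qquad \sum_iw_i\|Z_{iu}\|_{L^8}^2\le C2^{u/4}\mathcal E\quad(u\ge1).$$

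Since $E\|\xi-\xi'\|^2\le4\beta$, we also have $\sum_iw_i\|Z_{iu}\|_{L^2}^2\le2^{3-u}\beta$ for $u\ge1$. Hölder's inequality yields

$$\sum_iw_i\|Z_{iu}\|_{L^4}^2\le C(2^{-u}\beta)^{1/3}(2^{u/4}\mathcal E)^{2/3}\le C2^{-u/6}(\beta+\mathcal E).$$

By Minkowski's inequality, $\sum_iw_i\|Z_i\|_{L^4}^2\le C(\beta+\mathcal E)$.

Finally, $Z_i$ is a difference of two centred Gaussian variables with variance at most one, so $Ee^{Z_i^2/16}\le\sqrt2$. Therefore $EF(Z_i)\le E(Z_i^2e^{Z_i^2/32})\le2\|Z_i\|_{L^4}^2$. □

We now replace the Euclidean norm by entropy. For an $n\times N$ matrix $W$ and non-negative vectors $w,\mu$, let

$$B(w,\mu)=\big(\sqrt{w_i}\,W_{iy}\sqrt{\mu_y}\big)_{i,y}.$$

In the next two results, $|W_{iy}|\le1$, $\sum_iw_i\le1$, and $\vartheta$ is a random probability vector with mean $\mu$. Columns with $\mu_y=0$ are deleted. We write

$$f_y=\vartheta_y/\mu_y,\qquad b=EK(\vartheta|\mu)=E\sum_y\mu_y\Phi(f_y),\qquad\mathcal E_m=\mathcal E_m(B(w,\mu)),$$

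and $\|x\|_w^2=\sum_iw_ix_i^2$. The first result applies Lemma 2 to the transposed matrix, as is done in the duality theory of metric entropy [7].

**Lemma 3.** *For every $m>0$ there is an observation $Y$ of $\vartheta$ with*

$$I(\vartheta;Y)/m+mE\|W(\vartheta-E(\vartheta|Y))\|_w^2\le C(b+\mathcal E_m).$$

**Proof.** We may assume $b>0$. Put $m_t=2^{t-T}m$ for $0\le t\le T$, with $T$ so large that $4m_0\le b$. We construct $Y=(Y_1,\dots,Y_T)$ recursively. Let

$$e_t=W\big(\vartheta-E(\vartheta|Y_1,\dots,Y_t)\big),\qquad a_t=m_tE\|e_t\|_w^2,$$

so that $a_0\le b$.

Obtain $Y_t$ from Lemma 2 with parameter $m_t$, applied to $\xi=(\sqrt{m_tw_i}\,e_{t-1,i})_i$, the vectors $v_y=(\sqrt{w_i}W_{iy})_i$ and the weights $\mu_y$. Here $\beta=2a_{t-1}$, and the matrix is $B(w,\mu)^\top$. Thus

$$I(\vartheta;Y_t|Y_1,\dots,Y_{t-1})\le I(\xi;Y_t)\le Cm_t(a_{t-1}+\mathcal E_{m_t}).\tag{4}$$

Take as twin a conditionally independent copy of $\xi$ given $Y_1,\dots,Y_t$. By Jensen's inequality, the variables $z_y=m_t\sum_iw_iW_{iy}e_{t,i}$ satisfy

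$$\sum_y\mu_yEF(z_y)\le C(a_{t-1}+\mathcal E_{m_t}).$$

Orthogonality of conditional expectations gives $a_t=E\sum_y\mu_yz_y(f_y-1)$. For $A\ge1$, (3) implies

$$z(f-1)\le A\Phi(f)+A(e^{z/A}-1-z/A)\le A\Phi(f)+CA^{-1}F(z).$$

Choosing a large constant $A$, we get $a_t\le Ab+a_{t-1}/4+\mathcal E_{m_t}$. Since $\mathcal E_{m_t}\le(m/m_t)^{1/4}\mathcal E_m$, induction shows that

$$a_t\le C(m/m_t)^{1/4}(b+\mathcal E_m).$$

The case $t=T$ bounds the error, and summing (4) bounds the information. □

A mean square bound will not be enough, because the weights will later depend on $\vartheta$. The following statement supplies an exponential moment.

**Proposition 4.** *For every $m\ge1$ there is an observation $Y$ of $\vartheta$ such that, for every twin $\vartheta'$,*

$$\frac{I(\vartheta;Y)}m+\sum_iw_iEF\Big(\frac{\sqrt m}2(W\vartheta-W\vartheta')_i\Big)\le C(b+\mathcal E_m+m^{-1/2}).$$

**Proof.** Split $\vartheta=\vartheta^\circ+\vartheta^*$, where $\vartheta_y^\circ=\min\{\vartheta_y,2\mu_y\}$, and split $Z=\sqrt m\,W(\vartheta-\vartheta')=Z^\circ+Z^*$ accordingly. We take three observations that are conditionally independent given $\vartheta$. Their joint information is at most the sum of the three, and a twin for the triple is a twin for each.

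The first observation comes from Lemma 2, with $\xi_y=(\vartheta^\circ_y-\mu_y)/\sqrt{\mu_y}$ and $v_i=(W_{iy}\sqrt{\mu_y})_y$. As $(\min\{f,2\}-1)^2\le4\Phi(f)$, we have $\beta\le4b$. Hence

$$\sum_iw_iEF(Z_i^\circ)\le C(b+\mathcal E_m).\tag{5}$$

The second comes from Lemma 3 and gives $E\|Z\|_w^2\le C(b+\mathcal E_m)$. Together with (5), this implies

$$E\|Z^*\|_w^2\le C(b+\mathcal E_m).\tag{6}$$

Each of these two observations carries information at most $Cm(b+\mathcal E_m)$.

For the third, let $\eta$ be the smallest of $1,1/2,1/4,\dots$ that is at least $\max\{\sum_y\vartheta^*_y,m^{-1/2}\}$. Since $(f-2)\log f\le C\Phi(f)$ for $f\ge2$,

$$\sum_y\vartheta_y^*\log f_y\le CK(\vartheta|\mu),\qquad E\eta\le C(b+m^{-1/2}).$$

Adjoin a zero column to $W$, and complete $\vartheta^*/\eta$ to a probability $\nu$ by placing the missing mass on that column. Observe $\eta$ together with $t=\lceil m\eta^{3/2}\rceil\le2m\eta^{3/2}$ independent draws from $\nu$.

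Let $\nu_0$ be the equal mixture of $\mu$ and the unit mass at the new column. Then

$$K(\nu|\nu_0)\le\log(2/\eta)+C\eta^{-1}K(\vartheta|\mu).$$

The entropy of $\eta$ is at most $\sqrt m$. So the information in this observation is at most

$$\sqrt m+E[tK(\nu|\nu_0)]\le Cm(b+m^{-1/2}).$$

Estimate $W\vartheta^*$ by $\eta$ times the average of the sampled columns, and let $U_i$ be $\sqrt m$ times the $i$th error. By Hoeffding's lemma, given $\vartheta$, the variable $U_i$ is centred and sub-Gaussian with variance proxy $m\eta^2/t\le\sqrt\eta$. The convex function $G(z)=z^4e^{z^2/8}$ therefore satisfies $EG(U_i)\le CE\eta$.

Now $Z_i^*$ is a difference of two variables distributed as $U_i$, so $EG(Z_i^*/2)\le CE\eta$. Using $F(z)\le z^2+G(z/2)$ and (6), we find

$$\sum_iw_iEF(Z_i^*)\le C(b+\mathcal E_m+m^{-1/2}).$$

The result follows from this, (5) and the convexity of $F$. □

The spectral terms can be summed over scales even though the matrix changes from one scale to the next. From here on, $m_j=10^j$.

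**Lemma 5.** *Let $(w^{(j)})_{j\ge0}$ and $(\mu^{(j)})_{j\ge0}$ be non-negative random vectors adapted to a filtration. Suppose that $(\mu^{(j)})$ is a martingale and that $\sum_y\mu_y^{(j)}W_{iy}^2\le1$ for all $i,j$. Then*

$$\sum_{j\ge1}E\,\mathcal E_{m_j}\big(B(w^{(j-1)},\mu^{(j-1)})\big)\le C\,E\sum_i\sup_jw_i^{(j)}.$$

**Proof.** The eigenvalues increase with $w$, and $\mathcal E_m$ increases with the eigenvalues. We may thus replace $w^{(j)}$ by its running maximum. Put $a_j=E\sum_iw_i^{(j)}$. Let $T_j(t)=\sum_l\min\{\lambda_l,t\}$, computed for $B(w^{(j)},\mu^{(j)})$.

For fixed $w$, the matrix $BB^\top$ is linear in $\mu$, so $\sum_l\min\{\lambda_l,t\}$ is concave in $\mu$. For fixed $\mu$, raising $w$ adds to $B^\top B$ a positive semidefinite matrix whose trace is at most the added weight. It follows that

$$ET_0(t)\le a_0,\qquad ET_j(t)\le ET_{j-1}(t)+a_j-a_{j-1}.$$

Fix an integer $u$ and put $t_j=10^{u-j}$. Telescoping gives

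$$\sum_{j\ge1}E[T_{j-1}(t_j)-T_{j-1}(t_{j+1})]\le\sup_ja_j.$$

An eigenvalue $\lambda$ with $10^u\le m_j\lambda<10^{u+1}$ contributes $0.9t_j\ge0.09\lambda$ to the $j$th bracket. It contributes at most $C10^{-|u|/4}\lambda$ to $\mathcal E_{m_j}$. Summing over $u$ completes the proof. □

We can now prove the contraction inequality. Let $\epsilon_1,\dots,\epsilon_n$ be independent symmetric signs. In the setting below, the classical contraction principle [16] gives the bound $C\sqrt{\ell n}$, which takes no account of sparsity.

**Theorem 6.** *Let $k>0$ and $\ell\ge\max\{1,\log(n/k)\}$. Let $W$ be an $n\times N$ matrix, and let $\Theta\subset R^N$ be a non-empty set such that $W\theta$ has at most $k$ positive coordinates for each $\theta\in\Theta$. Assume one of the following conditions:*

(a) *$|W_{iy}|\le1$, and $\Theta$ consists of probability vectors with $K(\theta|\pi)\le\ell$ for a fixed probability vector $\pi$;*

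(b) *the rows of $W$ have norm at most one, and $\|\theta\|^2\le\ell$ on $\Theta$.*

*Then*

$$E\sup_{\theta\in\Theta}\sum_i\epsilon_i(W\theta)_i^+\le C\ell\sqrt k.$$

**Proof.** Let $\theta\in\Theta$ be an arbitrary function of $\epsilon$. Put

$$g=W\theta,\qquad\phi=g^+/\sqrt k,\qquad p_i=k^{-1}1_{\{g_i>0\}}.$$

Then $\sum_ip_i\le1$, and we must show that $E\langle\epsilon,\phi\rangle\le C\ell$.

*Choice of a filtration.* For a $\sigma$-field $\mathcal G$, with $u=E(g|\mathcal G)$, define

$$\Delta(\mathcal G)=\frac1kE\Big[\sum_{i:g_i>0}(g_i-u_i)^2+\sum_{i:g_i\le0}(u_i^+)^2\Big].$$

Note that $E\|\phi-E(\phi|\mathcal G)\|^2\le\Delta(\mathcal G)$.

Let $\mathcal G_0$ be trivial and $\mathcal G_j=\sigma(Y_1,\dots,Y_j)$. Here $Y_j$ is a finite-valued observation of $(\epsilon,Y_1,\dots,Y_{j-1})$, chosen so that

$$\psi_j=m_j\Delta(\mathcal G_j)+I(\epsilon;Y_j|\mathcal G_{j-1})/m_j$$

is within $2^{-j}$ of its infimum. The infimum is unchanged if general observations are allowed, by data processing and martingale convergence along finite partitions. Comparison with $Y_j=\epsilon$ shows that $\psi_j\le n/m_j+2^{-j}$. Hence $\sum_j\psi_j<\infty$ and $\Delta(\mathcal G_j)\to0$.

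A superscript $(j)$ will denote conditional expectation given $\mathcal G_j$. By Pinsker's inequality and the independence of the signs,

$$E\|\epsilon^{(j)}\|^2\le2I(\epsilon;\mathcal G_j)\le2\sum_{l\le j}m_l\psi_l.$$

Also $E\|\phi\|^2\le\ell$. Consequently,

$$\begin{aligned}E\langle\epsilon,\phi\rangle&=\sum_{j\ge1}E\langle\epsilon^{(j)},\phi^{(j)}-\phi^{(j-1)}\rangle\\&\le\sum_{j\ge1}\Big(\frac{E\|\epsilon^{(j)}\|^2}{2m_j}+\frac{m_j}2E\|\phi-\phi^{(j-1)}\|^2\Big)\le C\Big(\ell+\sum_{j\ge1}\psi_j\Big).\end{aligned}\tag{7}$$

*A competitor for $Y_j$.* We work on each atom of $\mathcal G_{j-1}$, with $w=p^{(j-1)}$ and $m=m_j$.

In case (a), apply Proposition 4 to $\vartheta=\theta^{(j+1)}$, and put

$$\mu^{(j)}=\theta^{(j)},\qquad b_j=EK(\theta^{(j+1)}|\theta^{(j-1)}).$$

In case (b), apply Lemma 2 to $\xi=\theta^{(j+1)}-\theta^{(j-1)}$ and the rows of $W$, and put

$$\mu^{(j)}=(1,\dots,1),\qquad b_j=E\|\theta^{(j+1)}-\theta^{(j-1)}\|^2.$$

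In both cases we obtain an observation $Y$ that is conditionally independent of $\epsilon$ given $\mathcal G_{j+1}$. It is a legitimate competitor for $Y_j$, since only its joint law with $(\epsilon,Y_1,\dots,Y_{j-1})$ matters.

Write $\mathcal H=\mathcal G_{j-1}\vee\sigma(Y)$ and $\gamma=g^{(j+1)}$. Generate from $\mathcal H$ and independent randomness a conditionally independent copy $(g',\gamma')$ of $(g,\gamma)$. By construction,

$$\frac{I(\epsilon;Y|\mathcal G_{j-1})}{m_j}+E\sum_ip_i^{(j-1)}F\Big(\frac{\sqrt{m_j}}2(\gamma_i-\gamma_i')\Big)\le C(b_j+s_j+m_j^{-1/2}),\tag{8}$$

where $s_j=E\,\mathcal E_{m_j}(B(p^{(j-1)},\mu^{(j-1)}))$.

Conditional independence gives $E(g|\mathcal H)=E(\gamma|\mathcal H)$ and

$$V:=E\sum_ip_i(\gamma_i-\gamma_i')^2=E\sum_ip_i^{(j+1)}(\gamma_i-\gamma_i')^2.$$

By Jensen's inequality, the first sum in $\Delta(\mathcal H)$ contributes at most $2\Delta(\mathcal G_{j+1})+2V$. By Jensen's inequality and the exchangeability of the two copies, the second contributes at most

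$$\frac1kE\sum_{i:g_i\le0<g_i'}(g_i')^2=\frac1kE\sum_{i:g'_i\le0<g_i}g_i^2.$$

For the indices on the right, $g_i\le|g_i-\gamma_i|+|\gamma_i-\gamma_i'|+(\gamma_i')^+$. This contribution is thus at most $3\Delta(\mathcal G_{j+1})+3V$, and so

$$\Delta(\mathcal H)\le5\Delta(\mathcal G_{j+1})+5V.\tag{9}$$

Let $e_j=E\sum_ip_i^{(j-1)}\Phi(p_i^{(j+1)}/p_i^{(j-1)})$, omitting the terms with $p_i^{(j-1)}=0$. Apply (3) with $x=p_i^{(j+1)}/p_i^{(j-1)}$ and $z=m_j(\gamma_i-\gamma_i')^2/128$. It shows that $m_jV/128$ is at most $e_j$ plus the second term in (8). From (8), (9) and the choice of $Y_j$,

$$\psi_j\le\tfrac12\psi_{j+1}+C(b_j+e_j+s_j+m_j^{-1/2})+2^{-j}.\tag{10}$$

*Summation.* The number $b_j$ is a two-step increment of $EK(\theta^{(j)}|\pi)$ in case (a), and of $E\|\theta^{(j)}\|^2$ in case (b). Hence $\sum_jb_j\le2\ell$.

Put $q_i=Ep_i$ and $q=\sum_iq_i\le1$. By concavity,

$$H:=\sum_iq_i\log\frac1{kq_i}\le q\log\frac n{kq}\le2\ell.$$

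Since $e_j$ is a two-step increment of $E\sum_ip_i^{(j)}\log p_i^{(j)}$, we have $\sum_je_j\le2H$.

Doob's maximal inequality and $p_i\le1/k$ give $E\sup_jp_i^{(j)}\le q_i+q_i\log(1/(kq_i))$. Lemma 5 then yields $\sum_js_j\le C(1+H)$.

Summing (10) now gives $\sum_j\psi_j\le C\ell$, and (7) finishes the proof. □

We return to the trimming. The kernel in (1) may be taken symmetric. Put

$$h_Q(x)=\int h(x,z)\,\mathrm dQ^{\otimes(r-1)}(z).$$

For a finite measure $M$, let $\mathcal F(M)$ be the class of functions $\langle v,h_Q\rangle$, where $\|v\|_1\le1$ and $Q\le M/\alpha$ is a probability. The principal result of the section allows this class to depend on the sample.

**Theorem 7.** *Let $\alpha\in(0,1]$ and $n\ge1$.*

(a) *For every $P$ and every kernel as in (1),*

$$E\sup_{g\in\mathcal F(P+P_n)}|S(P_n,g)-S(P,g)|\le C\,\frac{r\log(e/\alpha)+\log d}{\sqrt{\alpha n}}.$$

(b) *If $P$ is carried by the Euclidean unit ball, then*

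$$E\sup_{\|v\|\le1}|S(P_n,\langle v,\cdot\rangle)-S(P,\langle v,\cdot\rangle)|\le C\sqrt{\frac{\log(e/\alpha)}{\alpha n}}.$$

**Proof.** Let $\tilde P_n$ be the empirical probability of an independent sample $\tilde X_1,\dots,\tilde X_n$. For fixed $g$, (2) gives $ES(\tilde P_n,g)\le S(P,g)$.

For the reverse bound, let $f\le1/\alpha$ be the density of an optimal element of $P^\alpha$. Removing or adding mass $|\tilde P_nf-1|$ turns $f\tilde P_n$ into an element of $\tilde P_n^\alpha$. Therefore

$$ES(\tilde P_n,g)\ge S(P,g)-E|\tilde P_nf-1|\ge S(P,g)-(\alpha n)^{-1/2}.$$

It thus suffices to bound $E\sup_{g\in\mathcal F}|S(P_n,g)-S(\tilde P_n,g)|$. Here $\mathcal F$ is $\mathcal F(P+P_n+\tilde P_n)$ in case (a), and the class of linear forms of norm at most one in case (b).

Let $N_g(t)$ count the points of the double sample at which $g>t$. For $j\ge0$, put $k_j=2^{j+2}\alpha n$ and

$$Z_j=\frac1\alpha\sup\big\{|(P_n-\tilde P_n)(g-t)^+|:g\in\mathcal F,\ |t|\le1,\ N_g(t)\le k_j\big\}.$$

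We claim that, for every $g\in\mathcal F$,

$$|S(P_n,g)-S(\tilde P_n,g)|\le2\sum_{j\ge0}2^{-j}Z_j.\tag{11}$$

Let $\Psi$ and $\tilde\Psi$ be the convex functions minimized in (2) for the two samples, and let $\tau$ minimize $\tilde\Psi$. Put $t_j=\min\{t\ge-1:N_g(t)\le k_j\}$. This sequence is non-increasing and eventually equals $-1$. To the right of $t_j$ we have $|\Psi-\tilde\Psi|\le Z_j$. To its left, $\Psi+\tilde\Psi$ has slope at most $-2^{j+1}$.

If $\tau<t_j$ and $u=\max\{\tau,t_{j+1}\}$, it follows that

$$0\le\tilde\Psi(t_j)-\tilde\Psi(u)\le-2^j(t_j-u)+Z_{j+1}.$$

Summing over $j$ gives $(t_0-\tau)^+\le\sum_j2^{-j}Z_{j+1}$. As $\tilde\Psi$ has slope at most one,

$$\min\Psi\le\Psi(\max\{\tau,t_0\})\le\min\tilde\Psi+(t_0-\tau)^++Z_0.$$

Interchanging the samples proves (11).

The index set of $Z_j$ is invariant under each exchange $X_i\leftrightarrow\tilde X_i$, and the choice $t=1$ gives the zero function. By symmetrization,

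$$EZ_j\le\frac4{\alpha n}E\sup\sum_i\epsilon_i(g(X_i)-t)^+,\tag{12}$$

with the supremum over the same index set. We now condition on both samples.

In case (a), form a matrix with columns $(\pm h_a(X_i,z))_i$, where $h_a$ is the $a$th coordinate of $h$ and $z\in\mathcal X^{r-1}$. Add two constant columns $\pm1$. Then $(g(X_i)-t)/2$ is the average of the $i$th row under a probability $\theta$ on the columns. Half of $\theta$ is the product of $Q^{\otimes(r-1)}$ with a law on the signed coordinate vectors having mean $v$. The other half sits on the constant columns and has mean $-t$.

Construct $\pi$ in the same way from $(P+P_n+\tilde P_n)/3$ and uniform laws. Then $\mathrm d\theta/\mathrm d\pi\le2d(3/\alpha)^{r-1}$.

Round all entries down to a grid of $[-1,1]$ and merge equal columns. The matrix becomes finite, and neither the relative entropy nor the number of positive coordinates increases. Apply Theorem 6(a) with $\ell=r\log(3/\alpha)+\log(2d)$, and let the mesh tend to zero. By (12),

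$$EZ_j\le C2^{j/2}\ell/\sqrt{\alpha n}.$$

In case (b), apply Theorem 6(b) with $\ell=\log(e/\alpha)$, rows $(X_i,1)/\sqrt2$ and $\theta=\sqrt{\ell/2}\,(v,-t)$. This gives $EZ_j\le C2^{j/2}\sqrt{\ell/(\alpha n)}$.

In both cases, (11) completes the proof. □

## 3. Applications to trimmed regions

We first treat the regions generated by (1), then the zonoid regions, and finally a problem on graphs.

A non-convex region is not determined by its support function. Nevertheless, the support functions of the two trimmings control the distance between the regions. The argument replaces one trimming by the other in small steps, each chosen as in Blackwell's approachability strategy [5]. Compare the greedy method of [17] and the uncontrolled extension in Proposition 5 of [8].

**Lemma 8.** *For $L$ as in (1) and any probabilities $P,P'$,*

$$d_H\big(\mathrm D_L^\alpha(P'),\mathrm D_L^\alpha(P)\big)\le r\sup_{g\in\mathcal F(P+P')}|S(P',g)-S(P,g)|.$$

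**Proof.** Call the supremum $\delta$, and fix $Q_0\in(P')^\alpha$ and $\beta>0$. The function

$$J(z)=\beta^{-1}\log\sum_{a\le d}2\cosh(\beta z_a)$$

dominates $\|z\|_\infty$, has bounded second derivatives, and satisfies $\|\nabla J\|_1\le1$.

Fix an integer $T\ge1$. For $0\le t<T$, define

$$g_t=-\big\langle\nabla J(L(Q_t)-L(Q_0)),h_{Q_t}\big\rangle,\qquad Q_{t+1}=Q_t+(R_t-Q_0)/T,$$

where $R_t\in P^\alpha$ maximizes $R\mapsto Rg_t$. Each $Q_t$ is a mixture of $Q_0$ and elements of $P^\alpha$. Hence $g_t\in\mathcal F(P+P')$, and $Q_T\in P^\alpha$.

By Taylor's formula, step $t$ changes $J(L(Q_t)-L(Q_0))$ by

$$\frac rT(Q_0g_t-R_tg_t)+O(T^{-2})\le\frac{r\delta}T+O(T^{-2}),$$

uniformly in $t$. Thus $\|L(Q_T)-L(Q_0)\|_\infty\le\beta^{-1}\log(2d)+r\delta+O(1/T)$. Let $T\to\infty$ and then $\beta\to\infty$. The roles of $P$ and $P'$ are symmetric. □

**Theorem 9.** *Let $L$ be as in (1). For every $P$, $\alpha\in(0,1]$ and $n\ge1$,*

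$$E\,d_H\big(\mathrm D_L^\alpha(P_n),\mathrm D_L^\alpha(P)\big)\le Cr\,\frac{r\log(e/\alpha)+\log d}{\sqrt{\alpha n}}.$$

*For fixed $\alpha$ and $L$, this distance is almost surely $O(\sqrt{\log n/n})$.*

**Proof.** The first assertion combines Lemma 8 with Theorem 7(a). Replacing one observation changes the distance by at most $2r/(\alpha n)$. The bounded differences inequality and the Borel–Cantelli lemma give the second assertion. □

The bound passes to any Lipschitz function of $L$, multiplied by its Lipschitz constant. We do not claim that the dependence on $r$ or $d$ is optimal.

Theorem 9 also gives another proof of the convergence of $P_n^\alpha$ to $P^\alpha$ stated in [8]. It suffices to take $r=1$ and to let the coordinates of $h$ run through a convergence-determining sequence. This avoids Lemma 6 of [8], which fails for the simple random walk: by Donsker's theorem, that walk is negative throughout $[n,2n]$ with probability bounded away from zero for large $n$.

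For the lower bounds we use the following estimate of Klein and Young [13]. If $Z$ is binomial with parameters $n$ and $p\le1/2$, and if $0<\delta\le1/2$ and $\delta^2np\ge3$, then

$$\min\big\{\Pr(Z\ge(1+\delta)np),\ \Pr(Z\le(1-\delta)np)\big\}\ge e^{-9\delta^2np}.\tag{13}$$

We also use the negative association of multinomial counts.

A first lower bound is elementary. Take the mean of the law on $\{0,1\}$ with $P\{1\}=\alpha/2$. Comparing upper endpoints, and using the mean absolute deviation of the binomial law, we get

$$E\,d_H\big(\mathrm D_L^\alpha(P_n),\mathrm D_L^\alpha(P)\big)\ge E\Big(\frac12-\frac{P_n\{1\}}\alpha\Big)^+\ge c\min\{1,(\alpha n)^{-1/2}\}.\tag{14}$$

Kernels of order two produce the whole additional logarithm.

**Theorem 10.** *For every $\alpha\in(0,1]$ and $n\ge1$, there are a finitely supported $P$ and a kernel as in (1), with $r=2$ and $d=1$, such that*

$$E\,d_H\big(\mathrm D_L^\alpha(P_n),\mathrm D_L^\alpha(P)\big)\ge c\min\Big\{1,\frac{\log(e/\alpha)}{\sqrt{\alpha n}}\Big\}.$$

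**Proof.** Put $s=\lfloor\min\{\log_2(1/(4\alpha)),\sqrt{\alpha n}\}\rfloor$. By (14), we may assume that $s$ exceeds a large absolute constant. Let $k=256s$ and $N=2^sk$.

The support of $P$ consists of disjoint copies of $A=\{1,\dots,N\}$ and $B=\{-1,1\}^N$, and one more point $*$. Let $P$ be uniform on each of $A$ and $B$, with $P(A)=P(B)=2^s\alpha\le1/4$. The functional

$$L(Q)=\sum_{x\in A}\sum_{\omega\in B}Q\{x\}Q\{\omega\}(\omega_x-1/2)$$

has a symmetric kernel bounded by one. Let $M$ be its maximum on $P^\alpha$.

Give mass $1/k$ to each of $s$ points of $A$. Spread mass $1/2$ uniformly over the $\omega$ that equal one at those points, and put the rest on $*$. This shows that $M\ge s/(4k)=1/1024$.

Let $Q$ be a maximizer, with $a=Q(A)$ and $b=Q(B)$. We claim that $a\le1/4$. Under the uniform law on $B$, the variable $\sum_xQ\{x\}\omega_x$ is sub-Gaussian with variance proxy $a/k$. The density of $Q(\cdot|B)$ with respect to that law is at most $2^s/b$. Since $M>0$, the entropy inequality gives

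$$a/2<\sqrt{2(a/k)\log(2^s/b)}.$$

If $a>1/4$, this forces $b<2^se^{-8s}$. Then $M\le b/2<e^{-8}<1/1024$, a contradiction.

The functional is linear in $Q|_A$ when the rest of $Q$ is fixed. We may therefore also assume that $Q$ charges at most $k$ points of $A$.

Put $\delta=s/(2\sqrt{\alpha n})\le1/2$, and call $x\in A$ *heavy* if $P_n\{x\}\ge(1+\delta)\alpha/k$. By (13), each point is heavy with probability at least $e^{-9s/1024}\ge8\cdot2^{-s}$. By negative association and Chebyshev's inequality, there are at least $k$ heavy points with probability at least $3/4$. When this happens, permute $A$ and the coordinates of $B$ so that $Q|_A$ is carried by heavy points. The permuted $Q$ is still a maximizer, and depends only on the counts in $A$.

Let $f=1_B\,\mathrm dQ/\mathrm dP$ and $\chi(\omega)=\sum_xQ\{x\}(\omega_x-1/2)$, so that $Pf=b$ and $P(f\chi)=M$. Define

$$\xi=|P_nf-b|+|P_n(f\chi)-M|.$$

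Given the counts in $A$, the remaining observations are independent with law $P(\cdot|A^c)$. We have $Pf^2\le1/\alpha$, $|\chi|\le1$, $P(A^c)\ge3/4$ and $E|P_n(A)-P(A)|\le n^{-1/2}$. It follows that $E\xi\le C/\sqrt{\alpha n}$.

Set $\gamma=(1-\delta/3-2\xi)^+$. Because $a\le1/4$ and $b\le1-a$, the measure

$$(1+\delta)Q|_A+\gamma fP_n$$

has mass at most one. Complete it to a probability $Q_n$ by adding mass at $*$.

With probability at least $1/2$, there are at least $k$ heavy points and $P_n\{*\}\ge1/4\ge\alpha$. On that event $Q_n\in P_n^\alpha$, and

$$L(Q_n)=(1+\delta)\gamma P_n(f\chi)\ge M+M\delta/2-C\xi.$$

The expected Hausdorff distance is thus at least $M\delta/4-C/\sqrt{\alpha n}\ge cs/\sqrt{\alpha n}$, which proves the theorem. □

Dummy arguments and zero coordinates extend this example to all $r\ge2$ and $d\ge1$. Theorems 9 and 10 therefore give the main result.

**Theorem 13's graph application aside, the two bounds combine as follows.**

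**Theorem 11.** *Fix $r\ge2$ and $d\ge1$. With constants depending only on $r$ and $d$, for all $\alpha\in(0,1]$ and $n\ge1$,*

$$\sup_{P,h}E\,d_H\big(\mathrm D_L^\alpha(P_n),\mathrm D_L^\alpha(P)\big)\asymp\min\Big\{1,\frac{\log(e/\alpha)}{\sqrt{\alpha n}}\Big\},$$

*where $h$ ranges over the kernels in (1). Along a sequence of levels $\alpha_n$, the left-hand side tends to zero if and only if $n\alpha_n/\log^2n\to\infty$.*

We turn to the zonoid regions $\mathrm{ZD}^\alpha(P)=\{\int x\,\mathrm dQ:Q\in P^\alpha\}$. Let $\rho_H$ be the Hausdorff distance for the Euclidean norm.

**Theorem 12.** *With absolute constants, for all $\alpha\in(0,1]$ and $n\ge1$,*

$$\sup_PE\,\rho_H\big(\mathrm{ZD}^\alpha(P_n),\mathrm{ZD}^\alpha(P)\big)\asymp\min\Big\{1,\sqrt{\frac{\log(e/\alpha)}{\alpha n}}\Big\},$$

*where $P$ ranges over the probabilities on Euclidean unit balls of all dimensions.*

**Proof.** The region $\mathrm{ZD}^\alpha(P)$ is convex, with support function $v\mapsto S(P,\langle v,\cdot\rangle)$. The upper bound is therefore Theorem 7(b).

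For the lower bound, let $N=\lfloor1/\alpha\rfloor$. Give mass $\alpha$ to each of $N$ orthonormal vectors $e_i$, and put the remaining mass at the origin. Each $e_i$ belongs to $\mathrm{ZD}^\alpha(P)$, while the $i$th coordinate is at most $P_n\{e_i\}/\alpha$ on $\mathrm{ZD}^\alpha(P_n)$.

Define $\delta\ge0$ by $\delta^2\alpha n=\min\{\alpha n/4,(\log N)/9\}$. If this number is less than $3$, then (14) suffices. Otherwise, (13) shows that each event $\{P_n\{e_i\}\le(1-\delta)\alpha\}$ has probability at least $1/N$. By negative association, one of them occurs with probability at least $1/2$. The expected distance is then at least $\delta/2$. □

Our last application uses a kernel with no geometric structure. Let $G$ be a simple graph on $V$ vertices, and suppose that $\alpha V$ is an integer. Let $\tau_\alpha(G)$ be the least number of edges spanned by $\alpha V$ vertices, divided by $V^2$. This is the distance from $G$ to the graphs that have an independent set of that size.

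Seth [21] distinguishes $\tau_\alpha(G)\ge\delta$ from $\tau_\alpha(G)<c\delta/\log^4(1/\delta)$ with $O(\alpha^3\delta^{-2}\log^5(1/\delta))$ sampled vertices. For two arbitrary thresholds, the bound of Fiat and Ron [11] is a large polynomial in the inverse of their gap.

**Corollary 13.** *Let $\delta>0$. From the edges among $\lceil C\alpha^3\delta^{-2}\log^2(e/\alpha)\rceil$ independent uniform vertices, one can estimate $\tau_\alpha(G)$ within $\delta$ with probability at least $2/3$. In particular, for any $0\le\delta_1<\delta_2$, the hypotheses $\tau_\alpha(G)\le\delta_1$ and $\tau_\alpha(G)\ge\delta_2$ can be distinguished with*

$$\big\lceil C\alpha^3(\delta_2-\delta_1)^{-2}\log^2(e/\alpha)\big\rceil$$

*sampled vertices.*

**Proof.** Let $P$ be uniform on the vertices and let $h$ be the adjacency function. Since $G$ has no loops, $L$ is concave along any transfer of mass between two vertices. Its minimum on $P^\alpha$ is thus attained at a uniform law on $\alpha V$ vertices. Hence

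$$\tau_\alpha(G)=\frac{\alpha^2}2\min\mathrm D_L^\alpha(P).$$

Use the estimate $\frac{\alpha^2}2\min\mathrm D_L^\alpha(P_n)$, and apply Theorem 9 and Markov's inequality. □

The order $\alpha^3\delta_2^{-2}$ is necessary up to logarithmic factors even when $\delta_1=0$; see Feige *et al.* [10] and the discussion in [21].
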